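# FedNL-W: Optimal Local Round Complexity for Federated Newton Methods via Error Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedNL method of Safaryan et al. (2021) sends $O(d)$ floats per device per round and converges superlinearly near the solution. Its guarantee, however, is essentially linear during the first $d$ rounds, which is long enough to send a whole Hessian. We introduce FedNL-W, which adds $O(d)$ sign bits to every second message of FedNL. With $n$ devices, two rounds of FedNL-W obey the error bound of one exact Newton step, up to a relative error of order $(nd)^{-1/2}$. Relative accuracy $\epsilon$ is therefore reached in
$$O\Big(\log\log\frac1\epsilon+\frac{\log(1/\epsilon)}{\log(nd)}\Big)$$
expected rounds. For $\epsilon=1/\mathrm{poly}(d)$ this is the round complexity of Newton's method, and it is exponentially smaller than the earlier bounds with $O(d)$ communication. Neither this bound nor the radius of convergence depends on the Hessian compressor.

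We also prove a matching lower bound for $\log(1/\epsilon)$ up to a small power of $d$. It holds for all randomized protocols with unlimited local computation, even if each message has $d^{2-\gamma}$ bits.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
in which only device $i\in[n]$ knows $f_i$, and the devices communicate with a server in rounds. The functions $f_i$ need not be similar or have any special form. We write $x^*$ for the minimizer and $r_k:=\|x^k-x^*\|$. The goal is $r_k\le\epsilon r_0$, and $\ell:=\ln(1/\epsilon)$ throughout.

### 1.1 Newton-type methods with cheap rounds

Near $x^*$, Newton's method needs $O(\log\ell)$ rounds regardless of the condition number, but each device sends $O(d^2)$ floats per round. Hessian learning, introduced by Islamov et al. (2021) and extended to general losses by Safaryan et al. (2021), lowers this cost to $O(d)$. The local rate stays independent of the condition number, but it is no longer quadratic.

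### 1.2 The question

Safaryan et al. describe this trade-off as a "Newton triangle" of three requirements: $O(d)$ communication, implementability, and a local quadratic rate. Each method at a vertex meets two of them.

> *Up to what accuracy can a method with $O(d)$ communication keep pace with Newton's method, and what is the best rate beyond that accuracy?*

We answer with matching upper and lower bounds.

## 2 Contributions

### 2.1 The FedNL framework of Safaryan et al. (2021)

In FedNL, device $i$ keeps an estimate $H_i^k$ of its Hessian and sends a compressed correction in each round. Let $\mathcal H^k:=\frac1n\sum_i\|H_i^k-\nabla^2f_i(x^*)\|_F^2$. Let $\mu$ be the strong convexity constant, and let $L_F$ be the Lipschitz constant of the Hessians in the Frobenius norm.

Take a compressor with contraction parameter $\delta$ and unit learning rate. The main result of that paper (Theorem 3.6 with Lemma 3.7) gives
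$$r_k^2\le2^{-k}r_0^2,\qquad r_{k+1}^2/r_k^2=O\big((1-\delta/4)^k\big),\tag{2}$$
together with linear convergence of $\mathcal H^k$. It requires initial Hessian errors $O(\mu)$ in the Frobenius norm and $r_0=O(\delta\mu/L_F)$. A smaller learning rate allows $r_0=O(\sqrt\delta\,\mu/L_F)$, but replaces $\delta/4$ by $\Theta(\delta^2)$. The Rank-1 and Top-$d$ compressors cost $O(d)$ floats and have $\delta=1/d$.

### 2.2 Issues with the known rates

The superlinear factor in (2) has almost no effect while $k\ll d$. The same is true of the later bounds for Basis Learn (Qian et al., 2022) and Newton-3PC (Islamov et al., 2022). Bergou et al. (2026) prove a global $O(k^{-2})$ rate, and their local bound again improves on the time scale $1/\delta$.

C2EDEN (Liu et al., 2023) converges doubly exponentially, but it refreshes its Hessian only once in $d$ rounds. For $k\ll d$, the best general bound we know comes from running Broyden's method on the server. Under a similar warm start, Lin et al. (2021) prove the rate $k^{-k/2}$ for it.

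Other methods are faster on structured problems. SHED (Dal Fabbro et al., 2022) and FedNS (Li et al., 2024) benefit from a decaying Hessian spectrum. Averaging local Newton-type steps benefits from statistically similar data (Shamir et al., 2014; Zhang and Pilanci, 2023). We assume neither.

**Table 1.** Local round complexities up to constant factors. The one-time cost of initializing the Hessian estimates is excluded in all rows.

| Method | Message size | Rounds | Rounds for $\epsilon=1/d$ |
|---|---|---|---|
| Newton | $d^2$ floats | $\log\ell$ | $\log\log d$ |
| FedNL, Newton-3PC | $d$ floats | $\min\{\ell,\sqrt{d\ell}\}$ | $\log d$ |
| C2EDEN | $d$ floats | $\min\{\ell,\ d\lceil\log\ell/\log d\rceil\}$ | $\log d$ |
| Broyden | $d$ floats | $\ell/\log\ell$ | $\log d/\log\log d$ |
| **FedNL-W** (Corollary 3.4) | $d$ floats | $\log\ell+\ell/\log(nd)$ | $\log\log d$ |
| **Lower bound** (range of Theorem 4.2) | $d^{2-\gamma}$ bits | $\log\ell+\ell/\log(nd)$ | $\log\log d$ |

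### 2.3 Our results

- **Newton's rate down to inverse-polynomial accuracy.** Over two rounds, FedNL-W shrinks the effect of the Hessian error by an additional factor $(nd)^{-1/2}$ (Theorem 3.3).
- **The guarantees of FedNL on a larger region.** The linear and superlinear rates hold for $r_0=O(\mu/L_F)$, whatever the compressor.
- **Optimality.** In a wide range of parameters, both terms of our round complexity are necessary for every protocol (Theorem 4.2).

### 2.4 Origins of the techniques

The sign estimator we use is standard in one-bit compressed sensing (Plan and Vershynin, 2013). Yue et al. (2023) use shared Gaussian directions to compress gradients. Following a crude solve by an exact correction recalls two-grid iterations (Atkinson, 1973) and dual random projection (Zhang et al., 2013). Our proofs also use bounded deterioration (Broyden et al., 1973) and the leave-one-column-out argument of random matrix theory.

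The lower bound builds on pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020) and on the odd-even split of Arjevani and Shamir (2015). Langberg et al. (2019) proved entropy lower bounds for matrix chains over $\mathbb F_2$ on a line network. Arjevani et al. (2019) proved a $\log\log(1/\epsilon)$ bound for second-order oracles, a model that does not allow arbitrary messages.

## 3 Federated Newton Learn with Whitening

For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. A *standard Gaussian matrix* is a $d\times d$ matrix with independent $N(0,1)$ entries. We write $[M]_\mu$ for the Frobenius projection of $M$ onto $\{X:X=X^\top\succeq\mu I\}$. The following is part of the assumption made for FedNL.

**Assumption 3.1.** The function $f$ is $\mu$-strongly convex. Each $\nabla^2f_i$ is $L_*$-Lipschitz in the spectral norm and $L_F$-Lipschitz in the Frobenius norm. Without loss of generality, $L_*\le L_F$.

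### 3.1 Hessian learning

We keep the learning rule of FedNL and absorb the learning rate into the compressor.

**Definition 3.2.** For $\delta\in[0,1]$, the class $\mathbb C^+(\delta)$ consists of the possibly randomized maps $\mathcal C$ on $\mathbb R^{d\times d}$ such that, for all $M$,
$$\|M-\mathcal C(M)\|_F\le\|M\|_F\ \text{ almost surely},\qquad \mathbb E\|M-\mathcal C(M)\|_F^2\le(1-\delta)\|M\|_F^2.$$

This class contains all deterministic contractive compressors, and it contains $\mathcal C\equiv0$ with $\delta=0$.

It also covers an unbiased compressor with $\mathbb E\|\mathcal C(M)-M\|_F^2\le\omega\|M\|_F^2$. Multiply the output by $\alpha\le1/(\omega+1)$, and send zero whenever the result would increase the error. Since $(1-\alpha)^2+\alpha^2\omega\le1-\alpha$, this gives $\delta=\alpha$. The convex-combination assumption that FedNL makes for unbiased compressors is then unnecessary.

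### 3.2 New whitening technique

Define
$$E_i^k:=\nabla^2f_i(x^k)-H_i^k,\qquad l_i^k:=\|E_i^k\|_F,\qquad \lambda_k:=\Big(\frac1n\sum_i(l_i^k)^2\Big)^{1/2}.$$
In even rounds, device $i$ and the server use shared randomness to draw standard Gaussian matrices $G_{i1}^k,\dots,G_{ib}^k$. These are independent of each other and of all other randomness. The device sends the $b$ bits $s_{it}^k:=\operatorname{sign}\langle G_{it}^k,E_i^k\rangle$. With $m:=nb$, the server forms
$$Y^k:=\frac{\sqrt{\pi/2}}{m}\sum_{i=1}^n\sum_{t=1}^b l_i^k\,s_{it}^k\,G_{it}^k.\tag{3}$$

**Algorithm 1: FedNL-W**

*Parameters:* compressors $\mathcal C_i^k$ and the number of bits $b$.
*Initialization:* $x^0$, matrices $H_i^0$, and $H^0:=\frac1n\sum_iH_i^0$.

Round $k=0,1,2,\dots$:

1. Device $i$ receives $x^k$ and sends $\nabla f_i(x^k)$, $l_i^k$ and $S_i^k:=\mathcal C_i^k(E_i^k)$. If $k$ is even, it also sends $s_{i1}^k,\dots,s_{ib}^k$.
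2. Device $i$ sets $H_i^{k+1}=H_i^k+S_i^k$. The server sets $H^{k+1}=H^k+\frac1n\sum_iS_i^k$.
3. The server sets $B^k=H^k+Y^k$ if $k$ is even and $\|Y^k\|\le2\lambda_k$. Otherwise it sets $B^k=[H^k]_\mu$.
4. The server sets $x^{k+1}=x^k-(B^k)^{-1}\nabla f(x^k)$.

Taking $B^k=[H^k]_\mu$ in every round recovers FedNL with its Option 1.

The intuition is as follows. The matrix $H^k+Y^k$ need not be closer to the Hessian than $H^k$. But its error is nearly white noise, so the step leaves an error $x^{k+1}-x^*$ in a random direction. The next FedNL step multiplies this error by a matrix of bounded *Frobenius* norm, and such a matrix shrinks a random direction by about $d^{-1/2}$.

We deliberately do not symmetrize $Y^k$. A standard Gaussian matrix has $\mathbb E[G^2]=I$, whereas for its symmetric part this expectation is of order $d\,I$. Symmetrization would thus bias the inverse.

### 3.3 Local convergence theory

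We use the Lyapunov function $\Psi_k:=\lambda_k+4L_Fr_k$. By the triangle inequality,
$$\sqrt{\mathcal H^k}\le\Psi_k\le\sqrt{\mathcal H^k}+5L_Fr_k.$$
Let $\mathbb E_k$ denote expectation given everything that happened before round $k$.

**Theorem 3.3.** Let Assumption 3.1 hold. Suppose that $\mathcal C_i^k\in\mathbb C^+(\delta)$, $m=nb\ge64d$ and $\Psi_0\le\mu/12$. Put $\rho:=1-\min\{\delta,\frac12\}$. Then Algorithm 1 is well defined, and for all $k\ge0$,
$$r_{k+1}\le\frac{4\Psi_k}{\mu}\,r_k\le\frac13\,r_k\quad\text{almost surely},\tag{4}$$
$$\mathbb E[\Psi_k^2]\le\rho^k\,\Psi_0^2.\tag{5}$$
Moreover, for every even $k$ there is a random variable $\xi_k\ge0$ such that
$$r_{k+2}\le\frac{L_*}{2\mu}\,r_k^2+\xi_k\,r_k,\qquad \mathbb E_k[\xi_k^2]\le\frac{800}{m}\Big(\frac{\lambda_k}{\mu}\Big)^4\le\frac1{25m}.\tag{6}$$

We compare this with (2).

- Bounds (4) and (5) give the three conclusions of the FedNL theorem: linear convergence, learning of the Hessians at $x^*$, and superlinear convergence. The parameter $\delta/4$ improves to $\min\{\delta,\frac12\}$.
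- For $H_i^0=\nabla^2f_i(x^0)$, the hypothesis reads $r_0\le\mu/(48L_F)$. Other initial estimates must be as accurate as in FedNL, up to an absolute constant.
- Bound (6) is the main improvement. Its first term is the classical bound for an exact Newton step. Two FedNL steps leave a relative error bound of order $(\lambda_k/\mu)^2$, and (6) divides this by $\sqrt m$ from the first round on.

**Corollary 3.4.** In the setting of Theorem 3.3, let $\ell\ge2$ and $T_\epsilon:=\min\{k:r_k\le\epsilon r_0\}$. Then
$$\mathbb E[T_\epsilon]\le5+3\log_2\ell+\frac{5\ell}{\ln m}.\tag{7}$$
If all devices use Rank-$R$, put $p=\lceil d/R\rceil$. If all use Top-$K$, put $p=\lceil d^2/K\rceil$. In either case we also have, almost surely,
$$T_\epsilon\le1+2p\,\lceil\ln\ell/\ln(p+1)\rceil.\tag{8}$$

With $b=64d$, the signs take as much space as one double-precision gradient, and (7) gives the entry in Table 1. Bound (8) matters only when $\ell$ exceeds $p$. For Rank-1 it has the order known for C2EDEN. Hence, at every accuracy, the bound for FedNL-W with Rank-1 is at least as good as each $O(d)$ entry of Table 1, up to a constant.

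### 3.4 FedNL-W and the Newton triangle

By (7), FedNL-W combines $O(d)$ communication, implementability and Newton's round complexity for all $\epsilon\ge(nd)^{-O(1)}$.

No sharper analysis of FedNL with Rank-1 could give this. Take $f_i=\frac12\|x\|^2$ and $k<d$, let $x^0$ be the $(k+1)$-st basis vector, and let
$$H_i^0=I+a\operatorname{diag}(\underbrace{2,\dots,2}_{k},1,0,\dots,0),\qquad a=\frac1{12\sqrt{4k+1}}.$$
With unit learning rate and Option 1, the first $k$ corrections involve only the first $k$ coordinates. Thus $r_k=(a/(1+a))^kr_0$, and FedNL needs $\Omega(\ell/\log\ell)$ rounds in the worst case when $\ell\le d$.

## 4 Optimality among All Protocols

### 4.1 The communication model

**Definition 4.1.** An instance of (1) comes with public data $\mu$, $L_F$, $\bar r$, $x^0$, $H_i^0$ and $\nabla f_i(x^0)$. It is *admissible* if Assumption 3.1 holds, $r_0\le\bar r$, and $\lambda_0+4L_F\bar r\le\mu/12$.

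In each round of a *$Q$-bit protocol*, every device sends $Q$ bits. The message may depend arbitrarily on the device's function, the public data, shared randomness, and all messages from earlier rounds. After $T$ rounds, the server computes $\hat x$ from the messages, the public data and the shared randomness. The protocol *has accuracy $\epsilon$* if $\|\hat x-x^*\|\le\epsilon\bar r$ with probability at least $1/2$ on every admissible instance.

Downlink communication and local computation are free in this model.

### 4.2 Lower bound (see Appendix B)

**Theorem 4.2.** For every $\gamma\in(0,\frac12]$ there is $d_0$ with the following property. Suppose that $d\ge d_0$, $n\ge2$, $\ln n\le d^{\gamma/5}$ and
$$(\ln\ln(nd))^3\le\ell\le d^{\gamma/5}.$$
Then every $Q$-bit protocol with $Q\le d^{2-\gamma}$ and accuracy $\epsilon$ has
$$T\ge\max\Big\{\frac12\log_3\ell,\ \frac{\ell}{10\ln(nd)}\Big\}.$$

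In the hard instances, every $f_i$ equals $\frac12\|x\|^2$ near $x^0$. The bound therefore still holds if the server receives all derivatives at $x^0$ for free.

### 4.3 Finite precision (see Appendix B)

Algorithm 1 sends real numbers, but its round complexity survives rounding.

**Theorem 4.3.** For $\ell\ge2$, a rounded version of FedNL-W is a $Q$-bit protocol with accuracy $\epsilon$, where
$$Q=O(d\log(nd/\epsilon)),\qquad T=O\big(\log\ell+\ell/\log(nd)\big).$$

So in the range of Theorem 4.2, the optimal number of rounds is $\Theta(\log\ell+\ell/\log(nd))$ for every message size between this $Q$ and $d^{2-\gamma}$.

# Appendix

## A Proofs of Results from Section 3

### A.1 Auxiliary lemmas

We use the following bound for a standard Gaussian matrix $G$ (Davidson and Szarek, 2001, Theorem II.13):
$$\Pr\big(\|G\|\ge2\sqrt d+t\big)\le\exp(-t^2/2)\qquad\text{for all }t\ge0.\tag{9}$$

The first lemma shows that the noise in (3) is Gaussian up to a small remainder. We drop the index $k$.

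**Lemma A.1.** Fix matrices $E_1,\dots,E_n$. Put $l_i=\|E_i\|_F$ and $\lambda^2=\frac1n\sum_il_i^2$, and define $Y$ by (3). Then
$$Y=\frac1n\sum_iE_i+\sigma G+D,$$
where $G$ is standard Gaussian, $\sigma^2=\pi\lambda^2/(2m)$, $\mathbb ED=0$ and $\mathbb E\|D\|_F^2=(\pi-1)\lambda^2/m$.

*Proof.* Devices with $l_i=0$ contribute nothing. For the others, put $U_i=E_i/l_i$ and write $G_{it}=\zeta_{it}U_i+Z_{it}$. Here $\zeta_{it}\sim N(0,1)$ is independent of $Z_{it}$, which is standard Gaussian on $U_i^\perp$.

Since $s_{it}=\operatorname{sign}\zeta_{it}$ and $Z_{it}$ has a symmetric law, the matrices $\tilde G_{it}:=\zeta_{it}U_i+s_{it}Z_{it}$ are independent and standard Gaussian. Moreover,
$$l_is_{it}G_{it}=l_i\tilde G_{it}+(|\zeta_{it}|-\zeta_{it})E_i.$$
Sum over $i$ and $t$, and multiply by $\sqrt{\pi/2}/m$. The first terms give $\sigma G$, because $\sum_{i,t}l_i^2=m\lambda^2$.

The variables $|\zeta_{it}|-\zeta_{it}$ are independent, with mean $\sqrt{2/\pi}$ and variance $2-2/\pi$. So the second terms give $\frac1n\sum_iE_i+D$, where $\mathbb ED=0$ and
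$$\mathbb E\|D\|_F^2=\frac{\pi}{2m^2}\Big(2-\frac2\pi\Big)m\lambda^2=\frac{(\pi-1)\lambda^2}{m}.\qquad\blacksquare$$

The second lemma is the whitening effect. Its bound involves the entrywise noise level $\sigma$, although $\|\sigma G\|$ is of order $\sigma\sqrt d$.

**Lemma A.2.** Fix a symmetric $A\succeq\mu I$, a matrix $F$, a unit vector $v$, and $\sigma\ge0$. Let $G$ be standard Gaussian. On the event $\mathcal E=\{\sigma\|G\|\le\mu/24\}$, put $y=(A+\sigma G)^{-1}\sigma Gv$. Then
$$\big(\mathbb E[1_{\mathcal E}\|Fy\|^2]\big)^{1/2}\le1.1\,\sigma\|F\|_F/\mu.$$

*Proof.* The vector $g=Gv\sim N(0,I)$ is independent of $G'=G(I-vv^\top)$. Since $\|G'\|\le\|G\|$, the event $\mathcal E$ implies $\mathcal E'=\{\sigma\|G'\|\le\mu/24\}$.

On $\mathcal E'$, the matrix $A'=A+\sigma G'$ satisfies $\|(A')^{-1}\|\le24/(23\mu)$. On $\mathcal E$, the same bound holds for $A+\sigma G$, so $\|y\|\le1/23$. The equation $(A'+\sigma gv^\top)y=\sigma g$ gives
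$$y=(1-v^\top y)\,\sigma(A')^{-1}g.$$
Therefore $1_{\mathcal E}\|Fy\|\le\frac{24}{23}\sigma\,1_{\mathcal E'}\|F(A')^{-1}g\|$.

Both $\mathcal E'$ and $A'$ depend only on $G'$. On $\mathcal E'$,
$$\mathbb E\big[\|F(A')^{-1}g\|^2\,\big|\,G'\big]=\|F(A')^{-1}\|_F^2\le\Big(\frac{24}{23\mu}\Big)^2\|F\|_F^2.$$
The claim follows from $(24/23)^2\le1.1$. ∎

**Lemma A.3.** Let $0<\lambda\le\mu/12$ and $m\ge64d$. Fix a symmetric $A\succeq\mu I$, a unit vector $v$, and matrices $H,F$ with $\|A-H\|_F\le\lambda$ and $\|F\|_F\le\lambda$. Let
$$Y=A-H+\sigma G+D,\qquad \sigma^2\le\frac{\pi\lambda^2}{2m},\qquad \mathbb E\|D\|_F^2\le\frac{3\lambda^2}{m},$$
where $G$ is standard Gaussian and $D$ may depend on $G$. Put $B=H+Y$ if $\|Y\|\le2\lambda$, and $B=[H]_\mu$ otherwise. Then
$$\|B-A\|\le3\lambda,\qquad\|B^{-1}\|\le\frac4{3\mu},\tag{10}$$
$$\mathbb E\|FB^{-1}(B-A)v\|^2\le\frac{800\,\lambda^4}{\mu^2m}.\tag{11}$$

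*Proof.* If $B=H+Y$, then $\|B-A\|\le\|H-A\|+\|Y\|\le3\lambda$. If $B=[H]_\mu$, then $\|B-A\|_F\le\lambda$, because the projection is nonexpansive and fixes $A$. In both cases the smallest singular value of $B$ is at least $\mu-3\lambda\ge3\mu/4$. This proves (10).

Let $X=\|FB^{-1}(B-A)v\|$ and $\mathcal G=\{\sigma\|G\|\le\lambda/2,\ \|D\|_F\le\lambda/2\}$.

*Outside $\mathcal G$.* If $\sigma\|G\|>\lambda/2$, then
$$\|G\|>\sqrt{\frac m{2\pi}}\ge\Big(\frac14+\frac17\Big)\sqrt m\ge2\sqrt d+\frac{\sqrt m}7.$$
By (9), this has probability at most $\exp(-m/98)\le37/m$. Markov's inequality gives $\Pr(\|D\|_F>\lambda/2)\le12/m$. Since $X\le4\lambda^2/\mu$ by (10),
$$\mathbb E[1_{\mathcal G^c}X^2]\le\frac{16\cdot49\,\lambda^4}{\mu^2m}=\frac{784\,\lambda^4}{\mu^2m}.$$

*On $\mathcal G$.* Here $\|Y\|\le2\lambda$, so $B=\tilde B+D$ with $\tilde B=A+\sigma G$. The event $\mathcal E$ of Lemma A.2 holds. Also $\|B^{-1}\|\le12/(11\mu)$ and $\|\tilde B^{-1}A\|=\|I-\tilde B^{-1}\sigma G\|\le24/23$. The identity
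$$B^{-1}(B-A)=\tilde B^{-1}\sigma G+B^{-1}D\tilde B^{-1}A$$
thus gives $X\le\|Fy\|+1.2\,\lambda\|D\|_F/\mu$. By Lemma A.2 and Minkowski's inequality,
$$\big(\mathbb E[1_{\mathcal G}X^2]\big)^{1/2}\le\big(1.1\sqrt{\pi/2}+1.2\sqrt3\big)\frac{\lambda^2}{\mu\sqrt m}\le\frac{4\lambda^2}{\mu\sqrt m}.$$
Adding the two contributions proves (11). ∎

### A.2 Proof of Theorem 3.3

**Rates (4) and (5).** Assume inductively that $\Psi_k\le\mu/12$. Put $A=\nabla^2f(x^k)$ and $e^k=x^k-x^*$. We have $\|A-H^k\|_F\le\lambda_k$, so the argument for (10) applies to $B^k$ with $\lambda=\lambda_k$, in both even and odd rounds.

By Taylor's theorem, $\nabla f(x^k)=Ae^k+w$ with $\|w\|\le L_*r_k^2/2$. Hence
$$e^{k+1}=(B^k)^{-1}(B^k-A)e^k-(B^k)^{-1}w,\tag{12}$$
and
$$r_{k+1}\le\Big(\frac{4\lambda_k}{\mu}+\frac{2L_*r_k}{3\mu}\Big)r_k\le\frac{4\Psi_k}{\mu}r_k\le\frac{r_k}3.\tag{13}$$

Put $\lambda_k'=(\frac1n\sum_i\|E_i^k-S_i^k\|_F^2)^{1/2}$. Definition 3.2 gives $\lambda_k'\le\lambda_k$ and $\mathbb E_k[(\lambda_k')^2]\le(1-\delta)\lambda_k^2$. We also have
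$$E_i^{k+1}=E_i^k-S_i^k+\nabla^2f_i(x^{k+1})-\nabla^2f_i(x^k)\tag{14}$$
and $\|x^{k+1}-x^k\|\le\frac43r_k$. It follows that $\lambda_{k+1}\le\lambda_k'+\frac43L_Fr_k$, and so
$$\Psi_{k+1}\le\lambda_k'+\tfrac23\cdot4L_Fr_k\le\Psi_k.$$
This closes the induction and proves (4). Since $\max\{\sqrt{1-\delta},\frac23\}\le\sqrt\rho$, Minkowski's inequality gives $\mathbb E_k[\Psi_{k+1}^2]\le\rho\Psi_k^2$. This proves (5).

**Rate (6).** Let $k$ be even. Condition on the past and on the matrices $S_i^k$, which leaves the law of the $G_{it}^k$ unchanged. Then $P:=B^{k+1}=[H^{k+1}]_\mu$ and $F:=P-A$ are fixed, and
$$\|F\|_F\le\|H^{k+1}-A\|_F\le\lambda_k'\le\lambda_k.$$
Put
$$w':=\nabla f(x^{k+1})-Ae^{k+1}=\int_0^1\big(\nabla^2f(x^*+te^{k+1})-A\big)e^{k+1}\,dt.$$
By (4), $\|w'\|\le L_*(r_k+r_{k+1}/2)\,r_{k+1}\le\frac7{18}L_*r_k^2$. By (12),
$$Pe^{k+2}=Fe^{k+1}-w'=F(B^k)^{-1}(B^k-A)e^k-F(B^k)^{-1}w-w'.$$
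The middle term has norm at most $\frac\mu{12}\cdot\frac4{3\mu}\cdot\frac{L_*}2r_k^2=\frac1{18}L_*r_k^2$. Since $\|P^{-1}\|\le1/\mu$ and $\frac7{18}+\frac1{18}<\frac12$, the first inequality in (6) holds with
$$\xi_k:=\frac{\|F(B^k)^{-1}(B^k-A)e^k\|}{\mu\,r_k}.$$
We set $\xi_k=0$ if $r_k=0$. If $\lambda_k=0$, then $F=0$ and again $\xi_k=0$. Otherwise, Lemmas A.1 and A.3 with $v=e^k/r_k$ bound the conditional second moment of $\xi_k$ by $800\lambda_k^4/(\mu^4m)$. Averaging over the $S_i^k$ and using $800/12^4<1/25$ proves (6). ∎

### A.3 Proof of Corollary 3.4

Assume $r_0>0$, and put $u_k=r_k/r_0$ and $a_k=\ln(1/u_k)$. By (4), $a_k$ is nondecreasing, $a_1\ge1$ and $a_2\ge2$. Also $L_Fr_0/\mu\le1/48$.

**Bound (7).** For even $k$, call the pair of rounds $(k,k+1)$ *good* if $\xi_k\le1/(2\sqrt m)$. By (6) and Markov's inequality, each pair is good with conditional probability at least $21/25$. For a good pair,
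$$u_{k+2}\le\Big(\frac{u_k}{96}+\frac1{2\sqrt m}\Big)u_k\le\max\{u_k,m^{-1/2}\}\,u_k.\tag{15}$$
So a good pair either at least doubles $a_k$ or increases it by at least $\frac12\ln m$. After the first pair, the level $\ell$ is therefore reached within
$$J=\lceil\log_2(\ell/2)\rceil+\lceil2\ell/\ln m\rceil\le\log_2\ell+2\ell/\ln m+1$$
good pairs. The expected wait for each good pair is at most $25/21$ pairs. Thus $\mathbb E[T_\epsilon]\le2+\frac{50}{21}J$, which implies (7).

**Bound (8).** Let $\operatorname{dist}_j(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $jR$. For Top-$K$, use the matrices with at most $jK$ nonzero entries instead. This function is 1-Lipschitz, $\operatorname{dist}_0=\|\cdot\|_F$ and $\operatorname{dist}_p=0$.

The compressor removes the largest singular values, or the largest entries. Hence $\operatorname{dist}_j(M-\mathcal C(M))=\operatorname{dist}_{j+1}(M)$, by the Eckart–Young theorem in the first case. Now (14) gives
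$$\operatorname{dist}_j(E_i^{k+1})\le\operatorname{dist}_{j+1}(E_i^k)+\tfrac43L_Fr_k.$$
Applying this $p$ times and using (4), we get $l_i^k\le2L_Fr_{k-p}$ for $k\ge p$. So $\Psi_k\le6L_Fr_{k-p}$, and (4) gives $u_{k+1}\le u_{k-p}u_k$.

Thus $a_{k+1}\ge a_k+a_{k-p}$ for $k\ge p$, and $a_{k+2p}\ge(p+1)a_k$ for all $k\ge0$. Together with $a_1\ge1$, this proves (8). ∎

## B Proofs of Results from Section 4

We define a chain problem in which each link needs its own round. We then encode it in (1) in two ways, one for each term of the lower bound.

### B.1 The chain problem

Let $k,q,p,t,h$ be positive integers with $h\le q/(k+1)$. Let $\iota:\mathbb F_2^q\to\mathbb F_2^p$ have the following property:

> (∗) Every subspace of dimension less than $t$ contains $\iota(v)$ for at most $2^h$ vectors $v$.

Draw $v_0\in\mathbb F_2^q$ and $M_1,\dots,M_k\in\mathbb F_2^{q\times p}$ independently and uniformly, and put $v_j=M_j\iota(v_{j-1})$. Alice holds the $M_j$ with odd $j$. Bob holds $v_0$ and the $M_j$ with even $j$. In each round they speak simultaneously and send $W$ bits in total.

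**Lemma B.1.** Put $C=k(W+q)$. A guess of $v_k$ computed from $k$ rounds of messages and shared randomness is correct with probability at most
$$\frac{1+3k(1+C/t)}{q}.$$

*Proof.* By averaging, we may fix the shared randomness. Extend the protocol so that in round $j$ the holder of $M_{j-1}$ (Bob if $j=1$) also announces $v_{j-1}$. For $j\ge2$ this is possible because $v_{j-2}$ was announced one round earlier.

Let $Z_j$ be the extended transcript of the first $j$ rounds. It has at most $C$ bits. The inputs that produce a given transcript form a product set, so the two players' inputs are independent given $Z_j$. Write $\mathsf H$ for entropy in bits, and put $\Delta_j=q-\mathsf H(v_j\mid Z_j)$. Then $\Delta_0=0$.

Fix $j\ge1$ and suppose that Alice holds $M_j$; the other case is symmetric. Let $V$ consist of $Z_{j-1}$ and Alice's message in round $j$. Given $V$, the inputs are still independent, and Bob's input has the same law as given $Z_{j-1}$. Both $v_{j-1}$ and Bob's message in round $j$ are functions of $Z_{j-1}$ and his input. Therefore
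$$\mathsf H(v_{j-1}\mid V)=q-\Delta_{j-1},\qquad \mathsf H\big(M_j\iota(v_{j-1})\mid V,v_{j-1}\big)=q-\Delta_j.\tag{16}$$

Given $V$, draw $w_1,\dots,w_t$ independently from the conditional law of $v_{j-1}$, and independently of $M_j$. Let $\beta_a$ be the probability that $\iota(w_a)$ lies in the span of $\iota(w_1),\dots,\iota(w_{a-1})$. Conditioning on this event and using (∗), we get
$$q-\Delta_{j-1}=\mathsf H(w_a\mid V,w_1,\dots,w_{a-1})\le1+\beta_ah+(1-\beta_a)q.$$
Hence $\beta_a\le(\Delta_{j-1}+1)/(q-h)$.

Let $\kappa$ be the dimension of the span of all the $\iota(w_a)$, so that $\mathbb E\kappa=t-\sum_a\beta_a$. Once all $w_a$ and $M_j\iota(w_a)$ are known, $M_j$ has at most $2^{q(p-\kappa)}$ possible values. By (16), each $M_j\iota(w_a)$ has entropy $q-\Delta_j$ given $(V,w_a)$. Thus
$$qp-C\le\mathsf H(M_j\mid V)=\mathsf H(M_j\mid V,w_1,\dots,w_t)\le t(q-\Delta_j)+q(p-\mathbb E\kappa).$$
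Rearranging and using $q/(q-h)\le1+1/k$, we obtain
$$\Delta_j\le\frac Ct+\frac qt\sum_a\beta_a\le\frac Ct+\Big(1+\frac1k\Big)(\Delta_{j-1}+1).$$
Since $(1+1/k)^k\le3$, it follows that $\Delta_k\le3k(1+C/t)$. By Fano's inequality, a guess computed from $Z_k$ is correct with probability at most $(\Delta_k+1)/q$. ∎

### B.2 Encoding a chain in a minimizer

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Let $N=(k+1)q\le d$, and split the first $N$ coordinates of $x$ into blocks $x_{(0)},\dots,x_{(k)}\in\mathbb R^q$.

Take smooth maps $\varphi_0,\dots,\varphi_k:\mathbb R^q\to\mathbb R^q$, where $\varphi_0$ is constant and its argument is ignored. Put
$$\chi(x)=\psi\Big(\sum_{j=0}^k\|x_{(j)}\|^2\Big),\qquad F_j(x)=\tfrac12\|\varphi_j(x_{(j-1)})\|^2-\langle x_{(j)},\varphi_j(x_{(j-1)})\rangle.$$
Choose two disjoint groups of $g$ devices each. Devices in the first group get
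$$f_i=\tfrac12\|x\|^2+\frac ng\,\chi\sum_{j\text{ odd}}F_j.$$
Devices in the second group get the same expression with even $j$. All other devices get $\frac12\|x\|^2$.

**Lemma B.2.** There is an absolute constant $c_0>0$ such that the following holds. Suppose that on the unit ball, all components of the $\varphi_j$ and their partial derivatives up to order three are bounded in absolute value by
$$\eta\le\frac{c_0\,g}{nN^3}.$$
Then the instance is admissible with $\mu=\frac12$, $L_F=\frac1{200}$, $\bar r=2$, $x^0$ the first basis vector, $H_i^0=I$ and $\nabla f_i(x^0)=x^0$. Its minimizer satisfies $x^*_{(0)}=\varphi_0$ and $x^*_{(j)}=\varphi_j(x^*_{(j-1)})$.

*Proof.* Each $\chi F_j$ is a sum of $q$ products $\chi\cdot\varphi_{j,a}\cdot(\frac12\varphi_{j,a}-x_{(j),a})$. On the support of $\chi$, the partial derivatives of orders zero to three of these factors are bounded by an absolute constant, by $\eta$, and by $\frac32$, respectively.

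By the Leibniz rule, the partial derivatives of $f_i-\frac12\|x\|^2$ up to order three are therefore $O(\frac ngN\eta)$. This function depends on only $N$ coordinates. So its Hessian and its third derivative tensor have Frobenius norm $O(\frac ngN^{5/2}\eta)$, which is at most $\frac1{200}$ for small $c_0$. This gives Assumption 3.1.

Define $z$ by $z_{(0)}=\varphi_0$ and $z_{(j)}=\varphi_j(z_{(j-1)})$, with all other coordinates zero. By induction, its entries are bounded by $\eta$, so $\|z\|\le\frac14$ for small $c_0$. Near $z$ we have $\chi=1$ and
$$f(x)=\frac12\sum_{j=0}^k\|x_{(j)}-\varphi_j(x_{(j-1)})\|^2+\frac12\sum_{a>N}x_a^2.$$
Thus $z$ is a local minimizer, and $z=x^*$ by strong convexity.

Finally, $\chi$ vanishes near $x^0$, so $\lambda_0=0$ and $\nabla f_i(x^0)=x^0$. Also $r_0\le2$ and $4L_F\bar r=\frac1{25}\le\frac\mu{12}$. ∎

### B.3 Proof of Theorem 4.2

We identify elements of $\mathbb F_2$ with the real numbers $0$ and $1$. In both constructions below, $\varphi_0$ depends only on $v_0$ and $\varphi_j$ depends only on $M_j$. The public data do not depend on these inputs. Alice and Bob can therefore simulate any protocol with $W=2gQ$, since anyone can compute the messages of the remaining devices.

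In both constructions, $x^*_{(k)}$ is $\tau$ times an integer vector congruent to $v_k$ modulo 2, where $\tau>4\epsilon$. If $\|\hat x-x^*\|\le\epsilon\bar r=2\epsilon$, then rounding $\hat x_{(k)}/\tau$ recovers $v_k$. It follows that $T\ge k+1$ whenever the bound of Lemma B.1 is below $\frac12$.

All limits below are taken as $d\to\infty$, uniformly over the allowed $n$ and $\ell$. In particular, $\ell\to\infty$.

**The term $\log\ell$.** Choose
$$k=\lfloor\tfrac12\log_3\ell\rfloor,\quad g=\lfloor n/2\rfloor,\quad h=\lceil3\log_2(nd)\rceil,\quad t=2^h,\quad q=(k+1)h.$$
For large $d$ we have $k\ge1$ and $N=(k+1)^2h\le d$.

Let $p=2^q$, and let $\iota(v)$ be the basis vector indexed by $v$. These vectors are linearly independent, so (∗) holds. Also $C\le k(nQ+q)\le(nd)^3\le t$. The bound of Lemma B.1 is thus at most $(1+6k)/q\le6/h$, which tends to zero.

Put $s_0=N^{-4}$ and $s_j=N^{-4}s_{j-1}^3$. Define
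$$\varphi_0=s_0v_0,\qquad \varphi_j(y)=s_j\sum_{v\in\{0,1\}^q}\psi\big(4\|y/s_{j-1}-v\|^2\big)\,M_j\iota(v).$$
The summands have disjoint supports. So all partial derivatives up to order three are $O(s_j/s_{j-1}^3)=O(N^{-4})$. Since $g/n\ge\frac13$ and $N\to\infty$, Lemma B.2 applies. It gives $x^*_{(j)}=s_jv_j$ for all $j$.

Here $\tau=s_k=N^{-2(3^{k+1}-1)}$, so $\ln(1/\tau)\le6\sqrt\ell\,\ln N$. The hypothesis $\ln\ln(nd)\le\ell^{1/3}$ gives $\ln N=O(\ell^{1/3})$. Hence $\ln(1/\tau)=O(\ell^{5/6})$, and $\tau>4\epsilon$ for large $d$. We conclude that $T\ge k+1\ge\frac12\log_3\ell$.

**The term $\ell/\log(nd)$.** Now let $k=\lfloor\ell/(10\ln(nd))\rfloor$. We already know that $T\ge1$, so assume $k\ge1$. Choose
$$g=1,\qquad p=q=\lfloor d/(k+1)\rfloor,\qquad t=h=\lfloor q/(k+1)\rfloor,$$
and let $\iota$ be the identity. A subspace of dimension less than $t$ has at most $2^h$ elements, so (∗) holds.

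Since $k=o(d^{\gamma/5})$, for large $d$ we have $q\ge d/(4k)$, $t\ge d/(16k^2)$ and $C\le3kd^{2-\gamma}$. The bound of Lemma B.1 is then $O(k^2/d+k^5d^{-\gamma})$, which tends to zero.

Put $s=(nd)^{-4}$, $\varphi_0=sv_0$ and $\varphi_j(y)=sM_jy$, with the product taken over $\mathbb R$. For large $d$, Lemma B.2 applies with $\eta=s\sqrt d$. It gives
$$x^*_{(k)}=s^{k+1}M_k\cdots M_1v_0,$$
and this integer product is congruent to $v_k$ modulo 2.

Here $\tau=s^{k+1}$, so $\ln(1/\tau)\le8k\ln(nd)\le0.8\,\ell$. Again $\tau>4\epsilon$ for large $d$. We conclude that $T\ge k+1\ge\ell/(10\ln(nd))$. ∎

### B.4 Proof of Theorem 4.3

Use $\mathcal C_i^k\equiv0$ and $b=64d$. Put
$$\lambda:=\frac\mu{12}-2L_F\bar r\in\Big[\frac\mu{24},\frac\mu{12}\Big],\qquad \nu:=\frac\epsilon{8\sqrt m},\qquad \mathcal B:=\{x:\|x-x^*\|\le\bar r\}.$$
For $x\in\mathcal B$, the root mean square over $i$ of $\|\nabla^2f_i(x)-H_i^0\|_F$ is at most $\lambda_0+2L_F\bar r\le\lambda$. In particular, each of these norms is at most $\sqrt n\,\mu$.

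**The protocol.** The server uses the threshold $2\lambda$ in place of $2\lambda_k$. Besides its signs, device $i$ sends two things:

- the number $l_i^k$, rounded down to a multiple $\hat l_i^k$ of $\lambda/(2\sqrt m)$;
- the vector $\nabla f_i(x^k)-\nabla f_i(x^0)-H_i^0(x^k-x^0)$, with Euclidean error at most $\nu\mu\bar r$.

For $x^k\in\mathcal B$, this vector has norm at most $2\sqrt n\,\mu\bar r$. So coordinatewise rounding needs $O(d\log(nd/\epsilon))$ bits.

**Rounded norms.** The server's $Y^k$ is the exact estimator (3) for the matrices $(\hat l_i^k/l_i^k)E_i^k$, read as zero if $l_i^k=0$. Their average differs from $\frac1n\sum_iE_i^k$ by at most $\lambda/(2\sqrt m)$ in the Frobenius norm. Add this difference to the centered term $D$ of Lemma A.1. Its second moment becomes at most $(\pi-1+\frac14)\lambda^2/m\le3\lambda^2/m$, so Lemma A.3 applies.

Suppose for the moment that gradients are exact. As in (13), a step from a point of $\mathcal B$ contracts the error by the factor $4\lambda/\mu+2L_*\bar r/(3\mu)\le\frac13$. The proof of (6) then holds with $\lambda$ in place of $\lambda_k$.

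**Rounded gradients.** Rounding moves the next iterate by at most $\frac43\nu\bar r$, so all iterates stay in $\mathcal B$. The odd-round map $x\mapsto x-[H^0]_\mu^{-1}\nabla f(x)$ is $\frac1{12}$-Lipschitz on $\mathcal B$. Hence rounding changes the outcome of a pair of rounds by at most $2\nu\bar r$.

With $u_k=r_k/\bar r$ and $k$ even, we obtain
$$u_{k+2}\le\min\Big\{\frac19,\ \frac{u_k}{96}+\xi_k\Big\}u_k+\frac\epsilon{4\sqrt m}.$$
This gives $u_2\le\exp(-2)$ and $u_{k+2}\le\max\{u_k,\epsilon\}$. For a good pair with $u_k\ge\epsilon$, it also gives $u_{k+2}\le\max\{u_k,m^{-1/2}\}u_k$, as in (15).

The counting argument of Section A.3 therefore bounds the expected first even time with $u_k\le\epsilon$ by the right side of (7). Run the protocol for twice that many rounds, rounded up to an even integer. By Markov's inequality, it has accuracy $\epsilon$. ∎

## C Limitations

- Like the main theorem of FedNL, our results are local and need initial Hessian estimates that are accurate in the Frobenius norm. If no such estimates are available, sending $\nabla^2f_i(x^0)$ costs $O(d^2)$ floats once. C2EDEN assumes only spectral Lipschitz continuity of the average Hessian, which is weaker.
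- FedNL-W uses shared randomness and knowledge of $\mu$. Forming $Y^k$ costs the server $O(md^2)$ operations. For $n\le d$ and $b=\lceil64d/n\rceil$, this is $O(d^3)$, the order of a standard dense linear solve, and the order of (7) is unchanged.
- The lower bound is asymptotic in $d$ and covers only the stated range of $n$ and $\epsilon$. We make no optimality claim outside that range.
- We have not optimized the constants or run experiments, and we do not treat partial participation or downlink compression.
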